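# Plateaus Cost Only a Logarithm: A Sharper Non-uniform Analysis of First-order Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Mei et al. (2021) bounds the iteration counts of gradient descent and its geometry-aware normalized variant by negative powers of $C$, the smallest Łojasiewicz coefficient along the trajectory. This coefficient is often exponentially small. We improve the dependence on $C$ in every case of that theorem, without changing the algorithms, for a class of *log-tame* objectives that includes softmax policy optimization and generalized linear models. When the curvature is bounded by a multiple of the gradient norm, the count drops from $O(C^{-1}\log(1/\epsilon))$ to $O(\log(1/C)+\log(1/\epsilon))$. The proof rests on a Łojasiewicz inequality relative to finitely many levels, whose constants are uniform over a whole family of problems.

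For normalized policy gradient, let $c$ be the smallest probability given to an optimal action. We replace the known factor $1/c$ by $\widetilde O(c^{-1/2})$ with polynomial constants, and by $\log(1/c)$ with a constant exponential in the number of states. For small step sizes, we show that neither the exponent $1/2$ nor the exponential constant can be avoided.

## 1 Introduction

Gradient methods provably reach global optima in several non-convex learning problems. Mei, Gao, Dai, Szepesvári and Schuurmans (2021), cited below as [M21], explained this through two properties. Throughout, $f:\mathbb R^d\to\mathbb R$ is differentiable, $f^*=\inf f>-\infty$, $\delta(\theta)=f(\theta)-f^*$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Non-uniform smoothness, NS).** The function $f$ satisfies NS at a pair $(\theta,\theta')$ with coefficient $\beta(\theta)>0$ if
$$|f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle|\le \tfrac12\beta(\theta)\|\theta'-\theta\|^2 .$$

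**Definition 2 (Non-uniform Łojasiewicz, NŁ; Mei et al., 2020).** The function $f$ satisfies NŁ with degree $\xi<1$ and coefficient $C(\theta)>0$ if
$$\|\nabla f(\theta)\|\ge C(\theta)\,\delta(\theta)^{1-\xi}.$$

Theorem 1 of [M21] gives rates for gradient descent (GD) and geometry-aware normalized gradient descent (GNGD) under six forms of $\beta(\theta)$. All its upper bounds depend on $C=\inf_t C(\theta_t)$, so every iteration is charged as if it took place on the flattest plateau of the run. For softmax policy gradient (PG), such plateaus can be extremely flat (Li et al., 2021).

Later work treats other step sizes (Liu et al., 2024), line search (Vaswani & Babanezhad, 2025), and steepest descent and Adam (Vaswani et al., 2026). These analyses also apply one lower bound on the coefficient at every step. To our knowledge, the resulting counts all grow at least linearly in $1/C$.

We show that the flattest part of a plateau can account for only a limited number of iterations. This gives three results.

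- For log-tame objectives and any fixed accuracy, each upper bound in [M21, Theorem 1] either improves by a factor $1/C$ or becomes logarithmic in $C$ (Theorem 1).
- For normalized PG, we obtain explicit bounds that are logarithmic in $c$ or of order $c^{-1/2}$ (Theorems 2 and 3), together with a lower bound (Theorem 4).
- For GD on generalized linear models (GLMs), the multiplicative factor $C^{-2}$ becomes an additive term of order $C^{-1}$ (Theorem 5).

Section 2 gives an example and Section 3 introduces the new property. Section 4 contains the main theorem. Sections 5 and 6 treat PG and GLMs, and Section 7 concludes. Proofs are in the appendix.

## 2 Motivation

Consider minimizing the sigmoid $f(\theta)=\sigma(\theta)=1/(1+e^{-\theta})$ from $\theta_1=R\gg1$. Since $f'(\theta)=\sigma(-\theta)f(\theta)$, NŁ holds with $\xi=0$ and $C=\sigma(-R)\approx e^{-R}$. Since $|f''|\le f'$, GNGD may take steps of length $1/2$.

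The bound of [M21] is then of order $e^R\log(1/\epsilon)$. The actual number of steps is about $2(R+\log(1/\epsilon))$.

The discrepancy is explained by the inequality
$$f'=f(1-f)\ge\tfrac12\operatorname{dist}(f,\{0,1\}).$$
The gradient is small only when the *value* is near one of two levels. Normalized steps leave the level $1$ geometrically, just as they approach the level $0$ geometrically. The coefficient $C$ only determines how close to the upper level the run begins. We will see that this picture persists in any dimension.

## 3 Non-uniform Properties and Algorithms

### 3.1 Multi-level Łojasiewicz Inequality

**Definition 3 (Multi-level Łojasiewicz, MŁ).** The function $f$ satisfies $(N,\kappa)$-MŁ on $\Omega\subseteq\mathbb R^d$ if there is a set $\mathcal Z\ni f^*$ of at most $N$ real numbers such that
$$\|\nabla f(\theta)\|\ge\kappa\cdot\operatorname{dist}(f(\theta),\mathcal Z)\qquad\text{for all }\theta\in\Omega .$$

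The algorithms never need to know $\mathcal Z$, $N$ or $\kappa$.

### 3.2 Log-tame Families

An o-minimal structure on the real field is *polynomially bounded* if every definable function of one variable grows at most polynomially. Examples are the semialgebraic sets and the larger structure $\mathbb R_{\rm an}^{\mathbb R}$. The latter also defines each power $x\mapsto x^p$ on $(0,\infty)$, and the restriction to a compact box of each function analytic near that box (Miller, 1994b).

**Definition 4 (Log-tame).** Let $f_\omega$ be differentiable functions on open sets $\Omega_\omega\subseteq\mathbb R^d$, indexed by a finite-dimensional parameter $\omega$. The family is *log-tame* if the set
$$\{(\omega,e^{\theta},f_\omega(\theta)):\theta\in\Omega_\omega\}$$
is definable in a polynomially bounded o-minimal structure. The exponential is taken coordinatewise.

The parameter $\omega$ holds the problem data, such as rewards, transitions or labels. Neither $\omega$ nor $\theta$ has to be bounded. Section 4.1 lists examples.

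**Lemma 1 (MŁ is automatic).** For every log-tame family there are $N$ and $\kappa>0$ with the following property. If the restriction of $f$ to $\Omega$ belongs to the family, then $f$ satisfies $(N,\kappa)$-MŁ on $\Omega$.

The levels move with the instance, but their number and the coefficient $\kappa$ are controlled uniformly.

The proof uses curves of nearly minimal gradient norm, following Kurdyka (1998) and D'Acunto & Kurdyka (2006). On a bounded domain, the lemma is essentially a form of the quantitative Sard theorem of Yomdin (1983), whose constant grows with the radius. Kurdyka et al. (2000) proved a related qualitative statement at infinity. The point needed here is that, in logarithmic coordinates, the constant depends on neither the radius nor the instance.

### 3.3 Descent Methods

Write $\delta_t=\delta(\theta_t)$ and $g_t=\|\nabla f(\theta_t)\|$. Both algorithms take the form
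$$\theta_{t+1}=\theta_t-\nabla f(\theta_t)/\beta_t ,$$
with $\beta_t$ constant for GD and $\beta_t=\beta(\theta_t)$ for GNGD. If NS holds at $(\theta_t,\theta_{t+1})$ with coefficient $\beta_t$, then
$$\delta_{t+1}\le\delta_t-\frac{g_t^2}{2\beta_t}.\tag{1}$$
Our general analysis uses only (1). It therefore also covers line search and any other rule with this decrease.

## 4 Non-uniform Analysis

For $C,\epsilon\in(0,1]$, put $\Lambda=\log\frac{2}{C\epsilon}$ and $\xi_+=\max\{\xi,0\}$.

**Theorem 1.** Let $f$ satisfy $(N,\kappa)$-MŁ on a set containing $\theta_1,\dots,\theta_T$, as every member of a log-tame family does on its domain. Suppose that for $t\le T$, inequality (1) holds, and NŁ holds with degree $\xi$ and $C(\theta_t)\ge C$. If $\delta_T\ge\epsilon$, then:

- **(I)** if $\beta_t\le L\,\delta_t^{1-2\xi}$, then $T=O\big(\Lambda+C^{-1}\epsilon^{-\xi_+}\big)$;
- **(II)** if $\beta_t\le L\,g_t^{(1-2\xi)/(1-\xi)}$, then $T=O\big(\Lambda+C^{-\xi_+/(1-\xi)}\epsilon^{-\xi_+}\big)$;
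- **(III)** if $\beta_t\le L_0+L_1g_t$, then $T=O\big(\Lambda+L_0C^{-1}\epsilon^{\xi-1}\big)$;
- **(IV)** if $\beta_t\le L_0\,g_t^2/\delta_t^{2-2\xi}+L_1g_t$ and $\xi\le\frac12$, then $T=O\big(\Lambda+L_0\epsilon^{2\xi-1}\big)$.

The implied constants depend only on $N,\kappa,\xi,L,L_0,L_1$ and an upper bound on $\delta_1$.

Moreover, if $\beta_t\le Lg_t$ and $T>M:=N(1+8L/\kappa)$, then
$$C\,\delta_T^{1-\xi}\le\min_{t\le T}g_t\le2\kappa\,\delta_1\,2^{-T/M}.\tag{2}$$
The second inequality in (2) does not require NŁ.

The table compares these bounds with the iteration counts proved in [M21, Appendix A.1]. Here $E=\epsilon^{2\xi-1}$ for $\xi<\frac12$, and $E=\log(1/\epsilon)$ for $\xi=\frac12$.

| Case | Cases of [M21] | [M21] | Theorem 1 |
|---|---|---|---|
| I | (1a), (3b) | $C^{-2}\log(1/\epsilon)$ | $\Lambda+C^{-1}\epsilon^{-\xi_+}$ |
| II | (1b), (3a) | $C^{-1/(1-\xi)}\log(1/\epsilon)$ | $\Lambda+C^{-\xi_+/(1-\xi)}\epsilon^{-\xi_+}$ |
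| III | (2a), and GD in (1), (2) | $C^{-2}E$ | $\Lambda+L_0C^{-1}\epsilon^{\xi-1}$ |
| IV | (2b) | $C^{-1}E$ | $\Lambda+L_0\epsilon^{2\xi-1}$ |

**Remark 1.** The bound is $O(\log(1/C)+\log(1/\epsilon))$ in (II) with $\xi\le0$, in (III) with $L_0=0$, and in (IV) with $\xi=\frac12$. In (2), the coefficient $C$ has left the exponent. Consequently, in that case the assumption $\inf_tC(\theta_t)>0$ can be relaxed: convergence stays linear whenever $\min_{t\le T}C(\theta_t)\ge e^{-o(T)}$.

**Remark 2.** The new bounds improve the old ones at every accuracy when $\xi\le0$, and always in (IV). For $\xi>0$ in (I)–(III), they do so directly when $\epsilon^\xi\ge C$.

For smaller $\epsilon$, apply Theorem 1 down to a fixed threshold $\epsilon_0$, and [M21] afterwards. The second stage involves only the coefficients at iterates with $\delta_t<\epsilon_0$. All plateaus above $\epsilon_0$ then contribute an additive term with one power of $1/C$ fewer. Section 6 carries this out.

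### 4.1 Function Classes and Existing Lower Bounds

**Proposition 1.** The following families are log-tame.

1. Ratios of linear combinations of $e^{\langle w_1,\theta\rangle},\dots,e^{\langle w_m,\theta\rangle}$, with fixed $w_j$ and arbitrary coefficients, on the set where the denominator is nonzero.
2. The softmax value functions of all Markov decision processes (MDPs) of a given size.
3. The squared losses of sigmoid GLMs with fixed features and arbitrary labels.
4. On a fixed bounded open box, any semialgebraic family of differentiable functions, and the multiples of $\|\theta\|^p$ for fixed $p>1$.
5. Any family jointly analytic in $(\omega,\theta)$ near a compact box, restricted to the interior of that box.

Item 5 includes squared losses of neural networks with analytic activations, bounded weights and bounded data. On unbounded domains, the definition excludes power-law tails, as well as exponential tails whose rate varies continuously with the instance.

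The next proposition shows that the new dependence on $C$ is attained at $\xi=0$ and $\xi=\frac12$. It also shows that some hypothesis beyond NS and NŁ is necessary.

**Proposition 2.** In each example below, NS holds along the steps.

1. For $f=\sigma$, $\theta_1=R\ge2$, $\xi=0$ and $\epsilon\le\frac12$, the choice $\beta_t=2g_t$ needs $\Omega(\Lambda)$ steps. The choices $\beta_t=2\delta_t$ and $\beta_t=1$ need $\Omega(1/C)$ steps.
2. For $f(\theta)=C^2\theta^2/4$, $\theta_1=1$, $\xi=\frac12$ and $\epsilon=C^2/8$, the choice $\beta_t=1$ needs $\Omega(C^{-1}\epsilon^{-1/2})$ steps.
3. For $f(\theta)=e^{-C\theta}$, $\theta_1=0$ and $\xi=0$, the choices $\beta_t=g_t$ and $\beta_t=\delta_t$ need at least $C^{-1}\log(1/\epsilon)$ and $C^{-2}\log(1/\epsilon)$ steps, respectively.

An o-minimal structure that is not polynomially bounded defines the exponential function (Miller, 1994a), and hence the family in item 3. So polynomial boundedness is exactly the condition on the structure under which Lemma 1 holds.

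There is no conflict with dimension-free lower bounds under gradient domination (Yue et al., 2023; Masiha et al., 2026). Those bounds allow the hard instance, including its dimension, to change with $C$ and $\epsilon$. The constants in Theorem 1 belong to a fixed family.

## 5 Policy Gradient

### 5.1 RL Settings and Notations

Consider an MDP with $S$ states, $K$ actions, rewards in $[0,1]$, transition kernel $\mathcal P$ and discount $\gamma$. Let $\pi_\theta(\cdot|s)=\mathrm{softmax}(\theta(s,\cdot))$. Write $V^\pi$, $A^\pi$ and $d^\pi_\mu$ for the value, the advantage and the discounted state distribution. Put
$$H=\frac1{1-\gamma},\qquad \mu_0=\min_s\mu(s)>0,\qquad C_\infty=\max_\pi\|d^\pi_\mu/\mu\|_\infty,\qquad D^\pi=Hd_\mu^\pi\ge\mu .$$

We minimize $f(\theta)=-V^{\pi_\theta}(\mu)$. Geometry-aware normalized PG (GNPG) is the update
$$\theta_{t+1}=\theta_t+\eta\,\nabla V^{\pi_{\theta_t}}(\mu)/g_t .$$
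Write $\pi_t=\pi_{\theta_t}$, fix a deterministic optimal policy $a^*(\cdot)$, and let
$$c=\min_{t\le T}\min_s\pi_t(a^*(s)|s).$$
This is at least the infimum over all time that is used in [M21].

We use the policy gradient formula and the performance difference lemma (Kakade & Langford, 2002; Agarwal et al., 2020):
$$\frac{\partial V^{\pi_\theta}(\mu)}{\partial\theta(s,a)}=D^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a),\tag{3}$$
$$V^{\pi'}(\mu)-V^\pi(\mu)=\sum_{s,a}D^{\pi'}(s)\,\pi'(a|s)\,A^\pi(s,a).\tag{4}$$
We also use the NŁ and Hessian bounds established in [M21, Lemmas 5 and 6]:
$$g_t\ge\frac{c\,\delta_t}{\sqrt S\,HC_\infty},\qquad\|\nabla^2f\|\le L_{\rm pg}\|\nabla f\|,\quad L_{\rm pg}=(4HC_\infty-1)\sqrt S.\tag{5}$$

### 5.2 One-state MDPs

For $S=1$ and $\gamma=0$, Theorem 2 of [M21] gives $O(c^{-1}\log(1/\epsilon))$ iterations, where $c\le\pi_1(a^*)$. The next bound is logarithmic and involves only the initialization.

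**Theorem 2.** In a one-state MDP with $\gamma=0$, run GNPG with any $\eta\in(0,1]$. If $\delta_T\ge\epsilon>0$, then
$$\eta T\le4K^2\Big(1+\log\frac{2K}{\pi_1(a^*)\,\epsilon}\Big).$$

Mei & Osband (2026) obtain a first-exit bound, logarithmic in an initial probability ratio, for a gated gradient flow on a sector near a corner of the simplex. Theorem 2 is global, holds in discrete time, and keeps the gradient direction.

### 5.3 General MDPs

In this setting the levels can be identified explicitly.

**Lemma 2 (MŁ).** The PG objective satisfies MŁ on $\mathbb R^{SK}$ with $N=K^S$ and $\kappa=(HC_\infty\sqrt{SK})^{-1}$. Its levels are the objective values of the deterministic policies.

**Theorem 3.** Run GNPG with $0<\eta\le1/(2L_{\rm pg})$. If $\delta_T\ge\epsilon>0$, then both of the following bounds hold:
$$\eta T\le9\,K^SHC_\infty\sqrt{SK}\;\log_2\frac{2H}{c\,\epsilon},\tag{6}$$
$$\eta T\le4H\sqrt{\frac{K\,(1+\log(4KH/c))}{\mu_0\,c}}\;\Big(1+\log\frac H\epsilon\Big).\tag{7}$$

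The step size $\eta=1/(2L_{\rm pg})$ is the one in [M21, Theorem 3]. That theorem gives $\eta T$ of order
$$H\sqrt S\,\|d_\mu^{\pi^*}/\mu\|_\infty\;c^{-1}\log(H/\epsilon).$$
Bound (6) is an instance of Theorem 1 and improves the dependence on $c$ exponentially. Bound (7) needs a separate argument and improves it quadratically, with polynomial constants. For uniform $\mu$, it replaces $\|d_\mu^{\pi^*}/\mu\|_\infty/c$ by $\widetilde O(\sqrt{K/c})$.

One might hope to combine the logarithm in (6) with the polynomial constants in (7). The next theorem rules this out.

**Theorem 4.** For every even $S\ge6$ there is an MDP with $S$ states, two actions, $H=S/2-1$ and uniform $\mu$, with the following property. For every $R\ge1$ there is an initialization such that, for all sufficiently small $\eta$, GNPG satisfies
$$\inf_{t\ge1}\min_s\pi_t(a^*(s)|s)\ge2^{-S}S^{-3}e^{-R},$$
and $\delta_T\ge\frac1{12}$ for some $T$ with $\eta T\ge2^{S/2-3}R$.

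**Remark 3.** Taking $R=1$ gives $\eta T\ge c^{-1/2}/(14S^{3/2})$. It excludes every bound $\eta T\le\mathrm{poly}(S,K,H,1/\mu_0)\,c^{-q}$ with $q<\frac12$ at accuracy $\frac1{12}$.

Taking $R\ge\log(2^SS^3)$ gives $\eta T\ge2^{S/2-4}\log(1/c)$. So the constant in (6) must be exponential in $S$.

Both conclusions concern bounds that hold for all small $\eta$, as those in Theorem 3 do. We do not prove a lower bound at the particular step size $1/(2L_{\rm pg})$.

The MDP resembles the chain that Melekopoglou & Condon (1994) used against policy iteration, and the trajectory folds like the valley of Nesterov's Chebyshev–Rosenbrock function. The construction of Li et al. (2021) makes $c$ tiny. Ours bounds $c$ from below and makes the path long.

## 6 Generalized Linear Models

Fix features $\phi_1,\dots,\phi_n$, not all zero, and consider
$$f(\theta)=\frac1n\sum_i\big(\sigma(\phi_i^\top\theta)-y_i\big)^2,\qquad y_i=\sigma(\phi_i^\top\theta^*).$$
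Let $u(\theta)=\min_i\sigma'(\phi_i^\top\theta)$ and $v=u(\theta^*)$. Let $\lambda$ be the smallest positive eigenvalue of $\frac1n\sum_i\phi_i\phi_i^\top$.

By [M21, Lemmas 9 and 10], $f$ is uniformly smooth with $\beta=\frac38\max_i\|\phi_i\|^2$. It also satisfies NŁ with $\xi=\frac12$ and
$$C(\theta)=8u(\theta)\min\{u(\theta),v\}\sqrt\lambda .$$
The resulting bound for GD is $O(\beta C^{-2}\log(1/\epsilon))$.

**Theorem 5.** Run GD with step size $1/\beta$ and let $C=\min_{t\le T}C(\theta_t)$. If $f(\theta_T)\ge\epsilon>0$, then
$$T\le O\Big(\frac1{Cv}\Big)+\frac{\beta}{2\lambda v^4}\log\frac1\epsilon ,$$
where the implied constant depends only on the features.

A saturated initialization therefore causes a one-time delay and does not affect the rate.

## 7 Conclusions and Future Work

For log-tame objectives, small gradients occur only near a bounded number of values. Counting iterations near those values improves the dependence on the NŁ coefficient throughout the non-uniform analysis. For normalized methods, the improvement can be exponential.

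Three questions are not answered here. The constants in Lemma 1 are not explicit for general families. Theorem 3 does not bound $c$ itself in general MDPs. Finally, we do not know whether Theorem 4 extends to step sizes that are only polynomially small.

# Appendix

Appendix A proves the general results, Appendix B the results on policy gradient, and Appendix C the result on GLMs.

## A Proofs for Sections 3 and 4

### A.1 Lemma 1

We use three standard facts about o-minimal structures (van den Dries, 1998).

- *Closure.* Sets described by first-order formulas in definable sets are definable. In particular, derivatives and infima of definable functions are definable.
- *Choice.* A definable family of nonempty sets has a definable selection.
- *Uniform monotonicity.* For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^k$, there is an integer $m$ with the following property. For each member, $\mathbb R$ can be cut at fewer than $m$ points so that each resulting open interval either misses the domain or lies in it. In the latter case, the map is $C^1$ and coordinatewise monotone on that interval.

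Put $F_\omega(x)=f_\omega(\log x)$. Then $\partial_if_\omega(\log x)=x_i\,\partial_iF_\omega(x)$ is definable in $(\omega,x)$. Hence
$$\psi_\omega(s)=\inf\{\|\nabla f_\omega(\theta)\|:f_\omega(\theta)=s\},\qquad s\in J_\omega:=f_\omega(\Omega_\omega),$$
is definable in $(\omega,s)$.

**Step 1.** *There is $\lambda_0$ such that, for all $\omega$, every interval $[u,v]\subseteq J_\omega$ with $u<v$ contains a point where $\psi_\omega\ge(v-u)/\lambda_0$.*

Suppose not. Then for every $\lambda\ge1$ there are $\omega$ and $u<v$ such that $[u,v]\subseteq J_\omega$ and $\psi_\omega<(v-u)/\lambda$ on $[u,v]$. Choose them definably in $\lambda$.

Next choose $x(\lambda,s)$ definably for $s\in[u,v]$, so that $\theta(s)=\log x(\lambda,s)$ satisfies
$$f_\omega(\theta(s))=s,\qquad\|\nabla f_\omega(\theta(s))\|<(v-u)/\lambda .$$
By uniform monotonicity, there is an interval $[s_1,s_2]\subset[u,v]$ of length $(v-u)/(2m)$ on which $x(\lambda,\cdot)$ is $C^1$ and coordinatewise monotone. Here $m$ does not depend on $\lambda$, and $s_1,s_2$ can be chosen definably in $\lambda$.

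Differentiating $f_\omega(\theta(s))=s$ on this interval gives
$$1=\langle\nabla f_\omega(\theta(s)),\theta'(s)\rangle\le\frac{v-u}{\lambda}\,\|\theta'(s)\|_1 .$$
Integrating and using monotonicity, we get $\|\theta(s_2)-\theta(s_1)\|_1\ge\lambda/(2m)$. Therefore
$$\max_i\max\Big\{\frac{x_i(\lambda,s_2)}{x_i(\lambda,s_1)},\frac{x_i(\lambda,s_1)}{x_i(\lambda,s_2)}\Big\}\ge e^{\lambda/(2md)} .$$
The left side is a definable function of $\lambda$. This contradicts polynomial boundedness.

**Step 2.** Apply uniform monotonicity to the family $\psi_\omega$. Let $\mathcal Z$ consist of the cut points together with $f^*$. Its size is bounded independently of $\omega$.

Let $s=f_\omega(\theta)$ and $0<h<\operatorname{dist}(s,\mathcal Z)$. Then $[s-h,s+h]\subseteq J_\omega$, and $\psi_\omega$ is monotone there. So $\psi_\omega\le\psi_\omega(s)$ on one of the two halves of this interval. Step 1 gives
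$$\|\nabla f_\omega(\theta)\|\ge\psi_\omega(s)\ge h/\lambda_0 .$$
Letting $h\uparrow\operatorname{dist}(s,\mathcal Z)$ proves MŁ with $\kappa=1/\lambda_0$. ∎

### A.2 Main Theorem 1

Josz (2023) used definability to obtain $\min_{t\le T}g_t=o(1/T)$ for GD on a fixed function with bounded gradient trajectories. Our trajectories may be unbounded, so we count iterations through their values.

**Lemma 3 (Counting).** Let $(\delta_t)$ be nonincreasing, let $\mathcal U\subset\mathbb R$ be finite, and put $x_t=\operatorname{dist}(\delta_t,\mathcal U)$. Let $w,p,x_0>0$. Suppose every $t$ in a set $\mathcal T$ satisfies
$$x_t\le\delta_1\qquad\text{and}\qquad\delta_t-\delta_{t+1}\ge w\max\{x_t,x_0\}^p .$$
Then, with $J=1+\lfloor\log_2\max\{1,\delta_1/x_0\}\rfloor$,
$$|\mathcal T|\le|\mathcal U|\sum_{k=0}^{J-1}\Big(1+\frac4w(2^kx_0)^{1-p}\Big).$$
For fixed $p>1$, the right side is $|\mathcal U|\cdot O(J+x_0^{1-p}/w)$.

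*Proof.* Group the indices by a nearest point of $\mathcal U$ and by the integer $k\in[0,J-1]$ with
$$2^kx_0\le\max\{x_t,x_0\}<2^{k+1}x_0 .$$
Within one group, the values $\delta_t$ lie in an interval of length $2^{k+2}x_0$. Any two of them differ by at least $w(2^kx_0)^p$. This bounds the size of the group by the corresponding summand. For $p>1$, sum the geometric series. ∎

*Proof of Theorem 1.* Let $\mathcal U=\mathcal Z-f^*$. Since $0\in\mathcal U$, we have $x_t\le\delta_t\le\delta_1$. With $x_0=C\epsilon^{1-\xi}/\kappa$, MŁ and NŁ give
$$g_t\ge\kappa\max\{x_t,x_0\}\qquad(t\le T).\tag{8}$$
In each application of Lemma 3 to (I)–(IV) below, $J=O(\Lambda)$.

**Inequality (2).** The first inequality follows from NŁ and the monotonicity of $\delta_t$. For the second, we may assume $\min_{t\le T}g_t>0$. Then (8) also holds with $x_0=\min_{t\le T}g_t/\kappa$.

By (1), each step decreases $\delta$ by at least $g_t/(2L)$. Lemma 3 with $p=1$ and $w=\kappa/(2L)$ gives
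$$T\le M\log_2\big(2\max\{1,\delta_1/x_0\}\big).$$
For $T>M$, this rearranges to (2).

**(II).** Each step decreases $\delta$ by at least $g_t^p/(2L)$, where $p=1/(1-\xi)$. Use (8) and Lemma 3 with $w=\kappa^p/(2L)$.

If $\xi>0$, then $p>1$ and $x_0^{1-p}=O(C^{-\xi/(1-\xi)}\epsilon^{-\xi})$. If $\xi\le0$, then $p\le1$ and every summand is $O(1)$, because $2^kx_0\le\max\{\delta_1,1/\kappa\}$.

**(III).** At each step, either $\beta_t\le2L_1g_t$ or $\beta_t\le2L_0$.

Steps of the first kind decrease $\delta$ by at least $g_t/(4L_1)$. By (8) and Lemma 3 with $p=1$, there are $O(\Lambda)$ of them.

Steps of the second kind decrease $\delta$ by at least $g_t^2/(4L_0)$. Lemma 3 with $p=2$ bounds their number by $O(\Lambda+L_0/x_0)$.

**(IV).** Steps with $\beta_t\le2L_1g_t$ are counted as in (III). Every other step decreases $\delta$ by at least $\delta_t^{2-2\xi}/(4L_0)$. Apply Lemma 3 with the single level $0$, with $x_0=\epsilon$, and with $p=2-2\xi\ge1$. This gives $O(\Lambda+L_0\epsilon^{2\xi-1})$ steps.

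**(I).** Each step decreases $\delta$ by at least $g_t^2\delta_t^{2\xi-1}/(2L)$.

First consider the steps with $x_t\ge\delta_t/2$, for which $g_t\ge\kappa\delta_t/2$.

- If $\xi\le0$, the decrease is at least $\kappa^2\delta_1^{2\xi}\delta_t/(8L)$.
- If $\xi>0$, bound one factor $g_t$ by NŁ. The decrease is then at least $\kappa C\delta_t^{1+\xi}/(4L)$.

Lemma 3 with the single level $0$ and $x_0=\epsilon$ bounds the number of these steps by $O(\Lambda)$ and $O(\Lambda+C^{-1}\epsilon^{-\xi})$, respectively.

Every remaining step has $|\delta_t-v|<\delta_t/2$ for a nearest level $v\in\mathcal U$. Fix such a $v$. Then $2v/3<\delta_t<2v$ and $\epsilon/2<v<3\delta_1/2$.

Apply Lemma 3 with the single level $v$, with $p=2$, with $x_0=C(2v/3)^{1-\xi}/\kappa$, and with $w$ a constant multiple of $v^{2\xi-1}$. The number of steps assigned to $v$ is
$$O(\Lambda+C^{-1}v^{-\xi})=O(\Lambda+C^{-1}\epsilon^{-\xi_+}).$$
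Summing over at most $N$ levels completes the proof. ∎

### A.3 Function Classes

*Proof of Proposition 1.* Work in $\mathbb R_{\rm an}^{\mathbb R}$ and put $x=e^\theta$. For fixed $w$, the function $e^{\langle w,\theta\rangle}=\prod_ix_i^{w_i}$ is definable. This gives items 1 and 3.

The value $\mu^\top(I-\gamma \mathcal P_\pi)^{-1}r_\pi$ is rational in $x$ and the MDP data. This gives item 2.

The logarithm is definable on every compact subinterval of $(0,\infty)$. This gives items 4 and 5. ∎

*Proof of Proposition 2.*

1. We have $|f''|\le f'\le f\le1$. Also, $f'$ changes by a factor at most $e^{1/2}$ over a step of length $\frac12$, and $f$ decreases along each step. So all three choices satisfy NS along the steps.

   With $\beta_t=2g_t$, the steps have length $\frac12$. They must cover a distance of at least $R+\log\frac1{2\epsilon}=\Omega(\Lambda)$.

   With the other two choices, steps from points of $[R-1,R]$ have length at most $eC$, where $C=\sigma(-R)$. Crossing that interval takes $\Omega(1/C)$ steps.

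2. NŁ holds with equality, and $\delta_t=\delta_1(1-C^2/2)^{2(t-1)}$. Halving $\delta_1$ takes $\Omega(C^{-2})$ steps.

3. Here $|f'|=Cf$, and $f''=C^2f$ decreases along each step. The two choices give $\delta_t=e^{-C(t-1)}$ and $\delta_t=e^{-C^2(t-1)}$. ∎

## B Proofs for Section 5

### B.1 Two Supporting Facts

Put $h_t=\eta/g_t$, $A_t=A^{\pi_t}$ and $D_t=D^{\pi_t}$.

First, **the value of every state is nondecreasing in $t$**, for any step size. This is known (Liu et al., 2024), and the proof is short. By (3) and $\sum_a\pi_t(a|s)A_t(s,a)=0$, the sum $\sum_a\pi_{t+1}(a|s)A_t(s,a)$ is a positive multiple of
$$\sum_a\pi_t(a|s)A_t(s,a)\big(e^{h_tD_t(s)\pi_t(a|s)A_t(s,a)}-1\big)\ge0 .$$
Now apply (4), which holds for any initial distribution.

Second, logits cannot move far while one action keeps a positive advantage. The proof uses conservation of the sum of the logits, as in Agarwal et al. (2020).

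**Lemma 4 (Logit range).** Let $z_t\in\mathbb R^K$ and $p_t=\mathrm{softmax}(z_t)$. Suppose that for $t_0\le t<t_1$,
$$z_{t+1}(a)=z_t(a)+\nu_t\,p_t(a)\,\alpha_t(a),$$
where $\nu_t\ge0$, $\sum_ap_t(a)\alpha_t(a)=0$ and $\|z_{t+1}-z_t\|_\infty\le1$. Suppose also that there are $\alpha>0$, $w_a\ge0$ and $W\ge1$ such that, for all these $t$ and all $a$,
$$\alpha_t(a^*)\ge\alpha,\qquad\alpha_t(a)\ge-w_a,\qquad p_{t_0}(a)\,w_a\le W\alpha\,p_{t_0}(a^*).$$
Put $B=1+\log(2KW)$. Then for all $a$ and $t_0\le t\le t_1$,
$$-2B\le z_t(a)-z_{t_0}(a)\le2(K-1)B .$$

*Proof.* Let $y_t=z_t-z_{t_0}$ and $u_t=y_t(a^*)$. The sequence $u_t$ is nonnegative and nondecreasing. We show by induction that
$$q_t(a):=y_t(a)+\frac{u_t}{2K}\ge-B .$$
This holds at $t_0$. If $q_t(a)\ge1-B$, it holds at $t+1$, because $q_t(a)$ falls by at most one.

Otherwise $y_t(a)-u_t<1-B$, and so
$$\frac{p_t(a)\,w_a}{p_t(a^*)}=\frac{p_{t_0}(a)\,w_a}{p_{t_0}(a^*)}\,e^{y_t(a)-u_t}\le W\alpha\,e^{1-B}=\frac{\alpha}{2K}.$$
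In this case $q_{t+1}(a)-q_t(a)\ge\nu_t\big(-p_t(a)w_a+p_t(a^*)\alpha/(2K)\big)\ge0$. This completes the induction.

Since $\sum_ay_t(a)=0$, summing over $a\ne a^*$ gives $u_t\le(K-1)B+u_t/2$. Thus $u_t\le2(K-1)B$, and the claim yields $y_t(a)\ge-2B$. Using $\sum_ay_t(a)=0$ once more gives the upper bound. ∎

### B.2 One-state MDPs

*Proof of Theorem 2.* Apply Lemma 4 to steps $1,\dots,T$ with
$$\alpha_t(a)=r(a)-\pi_t^\top r,\qquad\alpha=\epsilon,\qquad w_a=1,\qquad W=\frac1{\pi_1(a^*)\,\epsilon}.$$
Because $\pi_t^\top r$ is nondecreasing, each logit first rises and then falls, where either part may be empty. By Lemma 4, its total variation is at most $4(K-1)B+2B\le4KB$. Hence
$$\eta T\le\sum_{t\le T}\|\theta_{t+1}-\theta_t\|_1\le4K^2B.\qquad∎$$

### B.3 General MDPs

*Proof of Lemma 2.* Given $\pi=\pi_\theta$, let the deterministic policy $\hat\pi$ choose in each state an action that minimizes $|A^\pi(s,a)|$. We have $D^{\hat\pi}\le HC_\infty\mu\le HC_\infty D^\pi$. By (4) and (3),
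$$|V^{\hat\pi}(\mu)-V^\pi(\mu)|\le\sum_sD^{\hat\pi}(s)\sum_a\pi(a|s)\,|A^\pi(s,a)|\le HC_\infty\|\nabla f(\theta)\|_1 .$$
Finally, $\|\cdot\|_1\le\sqrt{SK}\,\|\cdot\|$. There are $K^S$ deterministic policies, and one of them is optimal. ∎

*Proof of Theorem 3.* By (5) and Grönwall's inequality, the gradient norm along step $t$ is at most $e^{\eta L_{\rm pg}}g_t\le2g_t$. Taylor's theorem then gives
$$\delta_t-\delta_{t+1}\ge\eta g_t-L_{\rm pg}\eta^2g_t\ge\eta g_t/2 .\tag{9}$$

**Bound (6).** Inequality (9) is (1) with $\beta_t=g_t/\eta$. Apply (2) with $\xi=0$, $L=1/\eta$, $C=c/(\sqrt SHC_\infty)$, and the constants of Lemma 2. We have $M\le9K^S/(\eta\kappa)$ and $\kappa\delta_1/C\le H/c$. So $T\le M\log_2(2H/(c\epsilon))$, which gives (6).

**Bound (7).** Let $\Delta_t(s)=V^*(s)-V^{\pi_t}(s)$ and $m_t=\max_s\Delta_t(s)$. Both are nonincreasing in $t$. For $t\le T$ we have $\epsilon\le\delta_t\le m_t\le H$.

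We split $\{1,\dots,T\}$ into phases. Set $t_1=1$. Let $t_{k+1}$ be the first $t\le T$ with $m_t\le(1-\frac1{2H})m_{t_k}$, or $T+1$ if there is none. With $\ell=1+\log(H/\epsilon)$, the number of phases is
$$P\le1+2H\log(H/\epsilon)\le2H\ell .$$

Fix a phase $I=\{t_k,\dots,t_{k+1}-1\}$ and put $m=m_{t_k}$. Let $s$ maximize $\Delta_{t_{k+1}-1}$. By monotonicity, $\Delta_t(s)\ge(1-\frac1{2H})m$ throughout $I$.

Put $w_a=-A^{\pi^*}(s,a)\ge0$, so that $w_{a^*(s)}=0$. Then
$$A_t(s,a)=-w_a+\Delta_t(s)-\gamma\sum_{s'}\mathcal P(s'|s,a)\,\Delta_t(s').\tag{10}$$
For $t\in I$, it follows that $A_t(s,a)\ge-w_a+\alpha$, where $\alpha=m/(2H)$. Averaging (10) under $\pi_t(\cdot|s)$ also gives
$$\sum_a\pi_t(a|s)\,w_a\le m=2H\alpha .$$

Hence Lemma 4 applies to $\theta_t(s,\cdot)$ on this phase, with $\nu_t=h_tD_t(s)$, $W=2H/c$ and $B=1+\log(4KH/c)$. The logit of $a^*(s)$ rises by at least $h_t\mu_0c\,\alpha$ at step $t$, and by at most $2KB$ over the phase. Therefore
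$$\sum_{t\in I}\frac{\eta}{g_t}\le\frac{4KBH}{\mu_0\,c\,m}.$$

On the other hand, (9) gives $\sum_{t\in I}\eta g_t\le2(\delta_{t_k}-\delta_{t_{k+1}})$. By the Cauchy–Schwarz inequality and $m\ge\delta_{t_k}$,
$$\eta|I|\le\sqrt{\frac{8KBH}{\mu_0c}}\;\sqrt{\rho_k},\qquad\rho_k=1-\frac{\delta_{t_{k+1}}}{\delta_{t_k}} .$$
We have $\rho_P\le1$, and $\rho_k\le\log(\delta_{t_k}/\delta_{t_{k+1}})$ for $k<P$. So $\sum_k\rho_k\le\ell$. A second application of Cauchy–Schwarz yields
$$\eta T\le\sqrt{\frac{8KBH}{\mu_0c}}\,\sqrt{P\ell}\le4H\ell\sqrt{\frac{KB}{\mu_0c}} .\qquad∎$$

### B.4 Lower Bound

*Proof of Theorem 4.*

**The MDP.** Write $S=2n+2$ and take $\gamma=1-1/n$, so that $H=n$. The states are $s_i$ and $\bar s_i$ for $1\le i\le n+1$, and the actions are $+$ and $-$.

- In $s_i$ with $i\le n$, action $+$ leads to $s_{i+1}$ and action $-$ leads to $\bar s_{i+1}$.
- In $\bar s_i$ with $i\le n$, both actions lead to $s_{i+1}$ or $\bar s_{i+1}$, each with probability $\frac12$.
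- The states $s_{n+1}$ and $\bar s_{n+1}$ are absorbing.
- The reward is $1$ in $s_{n+1}$ and $0$ elsewhere.

The gradient vanishes in all states other than $s_1,\dots,s_n$. We initialize the policy uniformly there.

Put $z_i=\theta(s_i,+)-\theta(s_i,-)$ and $U_i=V^\pi(s_i)-V^\pi(\bar s_i)$. The Bellman equations give
$$U_{n+1}=H,\qquad U_i=\tfrac\gamma2\tanh(z_i/2)\,U_{i+1}.\tag{11}$$
Under the policy that always chooses $+$, all $U_i$ are positive, so this policy is optimal.

By (3), the gradient flow of $V^{\pi_\theta}(\mu)$ satisfies
$$\dot z_i=2\gamma\,D^\pi(s_i)\,\sigma'(z_i)\,U_{i+1},\qquad\|\dot\theta\|=\|\dot z\|/\sqrt2 .\tag{12}$$
For $i\le n$, the weight $D^\pi(s_i)$ is a smooth function of $z_1,\dots,z_{i-1}$ alone. It lies in $[1/S,1]$, because $s_i$ is visited at most once.

**An invariant curve.** We construct numbers $R_i>0$ and smooth even functions $\varphi_i:\mathbb R\to\mathbb R$ and $d_i:\mathbb R\to[1/S,1]$. They will have the property that $d_i(z_i)=D^\pi(s_i)$ whenever $z_j=\varphi_j(z_{j+1})$ for all $j<i$.

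Start with $R_1=R$ and $d_1=1/S$. Given $R_i$, $d_i$ and $\varphi_1,\dots,\varphi_{i-1}$, define
$$\tau_i(z)=\int_0^z\frac{du}{d_i(u)\,\sigma'(u)},\qquad b_i=\tau_i(R_i).$$
The map $\tau_i$ is an odd increasing diffeomorphism of $\mathbb R$.

For $i<n$, let $\tilde d(y)$ be $D^\pi(s_{i+1})$ evaluated at $z_i=\tau_i^{-1}(y)$ and $z_j=\varphi_j(z_{j+1})$ for $j<i$. Solve
$$y'(z)=\frac{\gamma\tanh(z/2)}{2\,\sigma'(z)\,\tilde d(y(z))},\qquad y(0)=-b_i .$$
The solution is unique and global, since $\tilde d$ is smooth and takes values in $[1/S,1]$. It is even, and it increases to infinity on $[0,\infty)$.

Set $\varphi_i=\tau_i^{-1}\circ y$ and $d_{i+1}=\tilde d\circ y$. Define $R_{i+1}>0$ by $y(R_{i+1})=b_i$. Then
$$(\tau_i\circ\varphi_i)'(z)=\tfrac\gamma2\tanh(z/2)\,\tau_{i+1}'(z),\qquad\varphi_i(0)=-R_i,\qquad\varphi_i(\pm R_{i+1})=R_i .\tag{13}$$

Now define a curve by
$$\tau_n(z_n(t))=-b_n+2\gamma Ht,\qquad z_i(t)=\varphi_i(z_{i+1}(t))\quad(i<n).$$
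By (11), (13) and downward induction on $i$, we have $\frac d{dt}\tau_i(z_i)=2\gamma U_{i+1}$. This is exactly (12), so the curve is a gradient flow trajectory. We start GNPG at its initial point and follow the curve until $z_n=R_n$.

**Its length.** By (13), each sweep of $z_{i+1}$ across $[-R_{i+1},R_{i+1}]$ produces two sweeps of $z_i$ across $[-R_i,R_i]$.

While $z_n$ rises from $-R_n$ to $0$, the coordinate $z_{n-1}$ makes one sweep. Hence $z_1$ makes $2^{n-2}$ sweeps of length $2R$. This part of the trajectory therefore has length at least $\sqrt2\cdot2^{n-2}R$ in parameter space.

At any point with $z_n\le0$, the state $s_n$ alone gives
$$\delta\ge\frac{\gamma H}{2S}=\frac{n-1}{4n+4}\ge\frac1{12}.$$

**The probabilities.** Along the curve, $|z_i|\le R_i$. Since $1/\sigma'(u)=2+e^u+e^{-u}$, we have
$$b_i\ge e^{R_i}-1,\qquad b_1\le2Se^R .$$
For $u\ge0$, we also have $(1-\tanh(u/2))\,\tau'_{i+1}(u)\le2S/\sigma(u)\le4S$. Integrating (13) over $[0,R_{i+1}]$ then gives
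$$b_{i+1}\le\frac4\gamma b_i+4SR_{i+1}\le\frac4\gamma b_i+4S\sqrt{b_{i+1}}\le\frac4\gamma b_i+\frac{b_{i+1}}n+4nS^2 ,$$
where we used $\log(1+b)\le\sqrt b$. Rearranging, we obtain $b_{i+1}\le\frac4{\gamma^2}(b_i+nS^2)$, and so
$$b_{i+1}+2nS^2\le\frac4{\gamma^2}\,(b_i+2nS^2).$$
Now $\gamma^{-(n-1)}\le e$ and $b_1+2nS^2\le S^3e^R$. Hence, along the curve,
$$\frac1{\pi(+|s_i)}\le1+e^{R_i}\le b_i+2\le e^2\,4^{n-1}S^3e^R\le\tfrac12\cdot2^SS^3e^R .\tag{14}$$

**Discretization.** The gradient never vanishes, because $\dot z_n>0$ everywhere. So the normalized gradient field is smooth, and GNPG is Euler's method for it. As $\eta\to0$, the iterates converge uniformly to the compact curve above, parameterized by arc length.

Take $T=\lceil2^{n-2}R/\eta\rceil$. At arc length $2^{n-2}R$, the curve still has $z_n<0$. So for small $\eta$, the iterate $\theta_T$ has $z_n\le0$, and $\delta_T\ge\frac1{12}$.

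For small $\eta$, the iterates also satisfy $1/\pi_t(+|s_i)\le2^SS^3e^R$ up to the end of the curve, by (14). At that end, all $z_i=R_i>0$, so the corresponding iterate has all $z_i>0$.

From then on, all $U_i$ are positive by (11), and every $z_i$ increases. The probability bound therefore holds for all $t$. Finally, $2^{n-2}=2^{S/2-3}$. ∎

## C Proofs for Section 6

*Proof of Theorem 5.* Put $\epsilon_0=v^2/(4n)$. By Proposition 1 and Lemma 1, MŁ holds with constants that depend only on the features. Also $\delta_1\le1$ and $C\le\sqrt\lambda/2$.

Apply Theorem 1(III) with $\xi=\frac12$, $L_0=\beta$, $L_1=0$ and coefficient $\min\{C,1\}$. The number of $t\le T$ with $f(\theta_t)\ge\epsilon_0$ is $O(1/(Cv))$.

If $f(\theta_t)<\epsilon_0$, then $|\sigma(\phi_i^\top\theta_t)-y_i|<v/2$ for all $i$. Since $x\mapsto x(1-x)$ is $1$-Lipschitz on $[0,1]$, this gives $u(\theta_t)\ge v/2$. Hence $C(\theta_t)\ge2v^2\sqrt\lambda$, and (1) yields
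$$f(\theta_{t+1})\le\Big(1-\frac{2\lambda v^4}{\beta}\Big)f(\theta_t).$$
So at most $1+\frac{\beta}{2\lambda v^4}\log(1/\epsilon)$ iterates have values in $[\epsilon,\epsilon_0)$. Adding the two counts proves the theorem. ∎
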